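# Sharp Overlap Thresholds for Estimating Pathway Effects with Multi-State Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pathway effects in multi-state models are defined through a hypothetical process that takes each transition hazard from one of two treatment arms. Their efficiency theory assumes a bounded density ratio between hypothetical and observed histories. We determine how far this can be weakened to overlap between the arms alone. Suppose that the probability of treatment given the covariates and the whole trajectory lies in $[\eta,1-\eta]$. Then an event with pooled probability $m/2\le 1/2$ has hypothetical probability between $\eta m^{2(1-\eta)}$ and $(1-\eta)m^{2\eta}$, whatever the number of states, and both bounds are attained. When the probability of remaining uncensored is bounded below, the efficiency bound is uniformly bounded if and only if $\eta>1/4$. With known weights, the minimax rate is $n^{-2\eta}$ below this threshold, $(\log n/n)^{1/2}$ at it, and $n^{-1/2}$ above it. The lower bounds hold in a Cox model with known coefficients and cumulative hazard $\log n$. In Markov models without covariates, an Aalen–Johansen estimator attains these rates without known weights, up to factors polynomial in the path length and the cumulative hazard. Replacing strict overlap by moments of the inverse treatment probability, of any fixed order, rules out uniformly consistent estimation.

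## 1 Introduction

A treatment may lower the risk of one clinical event and raise that of another, and investigators then ask what would happen if only some of its effects were retained. Deng et al. (2026) formalize such questions for multi-state data. They give each transition the hazard of a chosen arm and use the resulting process to trace the survival benefit of liraglutide in the LEADER trial. No patient is observed under this process, so inference relies on reweighting observed histories. Their theory assumes bounded weights (their Assumption 5), which they deduce from bounded hazard ratios and bounded cumulative hazards. The resulting bound can grow exponentially with the cumulative hazard and the length of a path. Would it suffice for the two arms to resemble each other? If no trajectory is more than twice as likely in one arm as in the other, can a combination of their hazards still favor histories that the trial almost never sees?

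Influence functions for related interventions are available for competing risks and illness–death models (Martinussen and Stensrud, 2023; Breum et al., 2024; Martinussen et al., 2026). In off-policy evaluation, the variance can be exponential in the horizon (Jiang and Li, 2016; Kallus and Uehara, 2020), and polynomial bounds for Markov models involve the ratio of target to observed occupation probabilities (Xie et al., 2019). For a point treatment, heavy-tailed weights slow estimation at a rate determined by an assumed tail index (Khan and Tamer, 2010; Ma and Wang, 2020; Dorn, 2025). In these rate results, the relation between the target and observed laws is an input. Here the target is assembled from the observed arms, so the relation can be derived. We know of no earlier sharp bound on these weights in terms of overlap between the arms.

Under the hypothetical law, the likelihood ratios of the two arms are martingales, and a transition changes at most one of them. They thus form a continuous-time bi-martingale (Aumann and Hart, 1986), which overlap confines to a cone. We bound it by the method of Burkholder (1984), and the outer pieces of our extremal function are modeled on the function of Burkholder (1988). Reverse Hölder inequalities for exponential martingales (Kazamaki, 1994) are a qualitative precedent. The form of our results parallels area distortion under quasiconformal maps (Astala, 1994) and its extension to exponentially integrable distortion (David, 1988), although we use neither theorem.

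The paper has three contributions. First, we find the exact range of a hypothetical probability, given its pooled value and the overlap between arms. Second, we show that treatment odds of three to one are the threshold for a uniformly bounded efficiency bound. We obtain the minimax rates with known weights on both sides of it, and nearly attain them with estimated hazards in Markov models without covariates. Third, we show that, for uniform consistency with known weights, strict overlap can be relaxed only about as far as an exponential moment condition.

## 2 Overlap for Multi-State Data

### 2.1 Notations and Estimands

Let $(\mathcal G,\mathcal E)$ be a finite graph of states and transitions. A trajectory $\overline X(t^*)=(X(s):0\le s\le t^*)$ starts in a fixed state and visits no state twice. Let $W$ be the covariates, $A\in\{0,1\}$ the treatment, and $e(W)=\Pr(A=1\mid W)$. Under treatment $a$, transition $(k,g)$ has hazard $\lambda^a_{kg}(s\mid w,\overline x(s-))$, which may depend on the history arbitrarily.

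A regime $\overline a=(a_{kg})$ defines the process with hazards $\lambda_{kg}^{a_{kg}}$. Write $P^0$, $P^1$ and $P^{\overline a}$ for the laws of $(W,\overline X(t^*))$ under the two treatments and under the regime. The estimand is the counterfactual cumulative incidence
$$F_j^{\overline a}(t)=P^{\overline a}(T_j\le t),$$
where $T_j$ is the time of entry into state $j$. The transition-, event- and path-targeted effects of Deng et al. (2026), and their Shapley averages, are linear combinations of such incidences whose absolute coefficients sum to at most two. Upper bounds on estimation error for incidences therefore carry over to all of these effects.

The *pooled law* $P$ is the law of the covariates and the uncensored trajectory under the assigned treatment. With 1:1 randomization, $P=(P^0+P^1)/2$. Let $\mathcal F_s=\sigma\{W,\overline X(s)\}$, and define
$$\pi_s=\Pr(A=1\mid\mathcal F_s),\qquad \rho_s=\frac{dP^{\overline a}}{dP}\Big|_{\mathcal F_s}.$$

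### 2.2 Assumptions

**Assumption 1 (Standard conditions).** Treatment is ignorable given $W$, with $0<e(W)<1$. Censoring is independent given treatment and the observed history, and consistency holds. The probability $G^a$ of remaining uncensored along any history is at least $\epsilon>0$. Cumulative hazards are finite along every history, and $P^0$ and $P^1$ are mutually absolutely continuous.

**Assumption 2 (Trajectory overlap).** For some $\eta\in(0,1/2)$, $\eta\le\pi_{t^*}\le1-\eta$ almost surely.

Assumption 2 applies strict overlap (D'Amour et al., 2021) to covariates and trajectory together. It is a quantitative form of Assumption 3(i) and 3(iii) of Deng et al. (2026), and it does not refer to any regime. In a blinded trial, it says that no course of events reveals a patient's arm with probability above $1-\eta$. Since $\pi_s$ is a martingale, the same bounds hold at every $s$. Throughout, $p=1/(1-2\eta)$.

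### 2.3 A Sharp Overlap Inequality

**Theorem 1 (Range of hypothetical probabilities).** *Under Assumptions 1 and 2, every regime $\overline a$ and every event $E\in\mathcal F_{t^*}$ with $m=2P(E)\le1$ satisfy*
$$\eta\,m^{2(1-\eta)}\ \le\ P^{\overline a}(E)\ \le\ (1-\eta)\,m^{2\eta}.\tag{1}$$
*The same holds for any process whose hazards lie between those of the two arms at every transition and history. For each $\eta$ and $m\in(0,1]$, there is a 1:1 trial with three competing events in which both bounds are attained by counterfactual cumulative incidences.*

The proof is in Supplementary Material A.3. Events with $P(E)>1/2$ are covered by taking complements. For a 1:1 trial with $F_j^0(t)+F_j^1(t)\le1$, the upper bound reads
$$F_j^{\overline a}(t)\le(1-\eta)\{F_j^0(t)+F_j^1(t)\}^{2\eta}.$$
For example, if $\eta=1/4$, an event with pooled risk 1% can have a hypothetical risk of about 10.6%, and no more. The bound does not involve the number of states or the size of the hazards.

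**Corollary 1 (Tail of the weight).** *Under Assumptions 1 and 2, for every event $E$ and every $z>0$,*
$$P^{\overline a}(E)\le\{2P(E)\}^{2\eta},\qquad P^{\overline a}\Big(\sup_s\rho_s>z\Big)\le(2/z)^{p-1}.\tag{2}$$

## 3 Estimation and Lower Bounds

### 3.1 Efficiency Bound

With bounded weights, Lemma 1 of Deng et al. (2026) shows that the efficient influence function of $F_j^{\overline a}(t)$ in the nonparametric model is
$$F_j^{\overline a}(t\mid W)-F_j^{\overline a}(t)+\sum_{(k,g)\in\mathcal E}\frac{1(A=a_{kg})}{\Pr(A=a_{kg}\mid W)}\int_0^t\omega_{kg}(s)\,\Delta_{kg}(s)\,dM_{kg}(s).\tag{3}$$
Here $M_{kg}$ is the martingale of the observed transition. The weight $\omega_{kg}$ is the density of the hypothetical history divided by that of the uncensored history in arm $a_{kg}$. The increment $\Delta_{kg}(s)$ is the change in the conditional hypothetical incidence caused by the transition at time $s$. Let $V$ be the variance of (3).

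**Theorem 2 (Threshold for the efficiency bound).**

1. *Under Assumptions 1 and 2 with $\eta>1/4$, every graph, regime, state and time satisfy*
$$V\le\frac1{\epsilon(4\eta-1)}.$$
2. *For every $\eta\in(0,1/2)$ and $T>0$, there is an uncensored trial satisfying Assumptions 1 and 2, with bounded weights and total cumulative hazard $T$ in each arm, and a regime for which*
$$V\ge\frac{\eta^2}{2}\int_0^Te^{(1-4\eta)s}\,ds.$$
*This lower bound also applies to the efficiency bound in the Markov model and in the Cox model with known regression coefficients.*

The proof is in Supplementary Material A.4. Without censoring, the worst case is of order $(4\eta-1)^{-1}$ when $\eta>1/4$, and the two parts determine it within a factor of 32. When $\eta<1/4$, it grows exponentially in the cumulative hazard.

### 3.2 Minimax Rates

A large efficiency bound leaves open what a biased estimator can achieve. Define
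$$r_n=\begin{cases}n^{-2\eta},&\eta<1/4,\\ (\log n/n)^{1/2},&\eta=1/4,\\ n^{-1/2},&\eta>1/4.\end{cases}$$
We say that the *weights are known* if the functions $\rho_t$ and $G^a$ are given to the analyst. Let $R$ indicate that the trajectory is observed up to time $t$ or absorption, and let $\mathbb P_n$ be the average over $n$ independent patients. The truncated weighting estimator is
$$\check F(z)=\mathbb P_n\left\{\frac{R}{G^A}\,1(T_j\le t)\min(\rho_t,z)\right\}.$$

**Theorem 3 (Minimax rate).** *Let $n\ge3$. There are constants $c,C>0$, depending only on $\eta$ and $\epsilon$, with the following properties.*

1. *Under Assumptions 1 and 2 with known weights, $\mathrm E|\check F(n^{1-2\eta})-F_j^{\overline a}(t)|\le Cr_n$.*
2. *There are two uncensored 1:1 trials satisfying Assumptions 1 and 2, and a regime $\overline a$, such that every estimator of $F_1^{\overline a}(t^*)$ has mean absolute error at least $cr_n$ in one of them. The trials have three competing events, the same weights, the same constant hazard ratios, and total cumulative hazard $\log n$ in each arm.*
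3. *If $\eta\le1/4$ and $n$ is large, the lower bound in part 2 also holds for an event-targeted effect and for a Shapley effect.*

The proof is in Supplementary Material A.5. In the same two trials, a difference of sample proportions estimates the total effect at the rate $n^{-1/2}$. The loss comes entirely from attributing that effect to pathways.

### 3.3 Estimation with Unknown Hazards

Unknown weights call for additional structure (Robins and Ritov, 1997). We consider Markov hazards $\lambda_{kg}^a(s)$ on an acyclic graph, without covariates. For each transition, let $\widehat\Lambda_{kg}$ be the Nelson–Aalen estimator computed in arm $a_{kg}$. For an absorbing state $j$, let $\widehat F_j^{\overline a}(t)$ be the estimator of Aalen and Johansen (1978) built from these cumulative hazards. Deng et al. (2024) use estimators of this kind in the illness–death model.

Let $\ell$ be the largest number of transitions on a path, and put
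$$L=\max\Big\{1,\ \sum_{(k,g)\in\mathcal E}\int_0^{t^*}\lambda_{kg}^{a_{kg}}(s)\,ds\Big\}.$$

**Theorem 4 (Aalen–Johansen estimator).** *In this Markov model, under Assumptions 1 and 2 and for $n\ge3$,*
$$\mathrm E|\widehat F_j^{\overline a}(t)-F_j^{\overline a}(t)|\le C\ell\,\{r_n+(L/n)^{2\eta}\},$$
*where $C$ depends only on $\eta$ and $\epsilon$.*

The proof is in Supplementary Material A.6. The estimator needs no tuning and no knowledge of $\eta$. The trials in Theorem 3 belong to this model, with $\ell=1$ and $L\le\log n$. Hence, over Markov models with $\ell$ bounded and $L\le\log n$, the estimator is minimax rate optimal for $\eta\ge1/4$. For $\eta<1/4$, it is optimal up to the factor $(\log n)^{2\eta}$.

### 3.4 Moment Conditions

For a bounded outcome and a point treatment, a finite mean of the inverse propensity score gives a finite efficiency bound. Pathway effects need much more. Consider replacing Assumption 2 by
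$$\mathrm E_P\exp\{\min(\pi_{t^*},1-\pi_{t^*})^{-\gamma}\}\le M,\tag{4}$$
where $\gamma>0$ and $M\ge\exp(2^\gamma)+2$.

**Theorem 5 (Threshold for uniform consistency).** *Consider all trials satisfying Assumption 1 and (4), with known weights. Constants below depend only on $\gamma$, $M$ and $\epsilon$.*

1. *If $\gamma<1$, the worst-case mean absolute error of every estimator of $F_j^{\overline a}(t)$ exceeds a positive constant, for all $n\ge3$.*
2. *If $\gamma>1$, the estimator $\check F(n^{1/2})$ has error at most $C\exp\{-c(\log n)^{1-1/\gamma}\}$. No estimator improves on this in the worst case, apart from the values of the constants.*

The proof is in Supplementary Material A.7. Condition (4) bounds every moment of $1/\pi_{t^*}$ and $1/(1-\pi_{t^*})$, so no such moment condition can replace the assumption of bounded weights.

## 4 Application to a Trial with Opposing Effects

The lower bounds for estimation come from one family of trials. Randomization is 1:1, there are no covariates or censoring, and follow-up ends at the first event or at time $t^*=T$. Events 1 and 2 are the fatal and nonfatal forms of an event that the treatment prevents. Event 3 is one that the treatment promotes. For a function $q(s)\in(0,1)$, the hazards are as follows.

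| | Event 1 | Event 2 | Event 3 |
|---|---|---|---|
| Arm 1 | $\eta q(s)$ | $\eta\{1-q(s)\}$ | $1-\eta$ |
| Arm 0 | $(1-\eta)q(s)$ | $(1-\eta)\{1-q(s)\}$ | $\eta$ |
| Regime $\overline a=(1,1,0)$ | $\eta q(s)$ | $\eta\{1-q(s)\}$ | $\eta$ |

This is a Cox model whose coefficients do not depend on $q$. Event-free survival is $e^{-s}$ in both arms. The value of $\pi_T$ is $\eta$ after event 1 or 2, $1-\eta$ after event 3, and $1/2$ without an event, so Assumption 2 holds.

The regime keeps the benefit of treatment and removes its harm. Its event-free survival is $e^{-2\eta s}$, and
$$F_1^{\overline a}(T)=\eta\int_0^Tq(s)e^{-2\eta s}\,ds.\tag{5}$$
The weight $\rho_T$ equals $2\eta e^{(1-2\eta)s}$ for an event at time $s$ and $e^{(1-2\eta)T}$ for no event. It is bounded and does not depend on $q$.

At time $\log n$, about one patient remains at risk, whereas a fraction $n^{-2\eta}$ of the hypothetical population does. The trial says little about what happens to that fraction. With hazard ratios $1/9$ and $9$, for instance, the worst-case rate is $n^{-1/5}$. Theorem 1 shows that no network of intermediate events, and no dependence on the history, can produce a worse exponent.

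## 5 Discussion

Overlap between two arms does not give a bounded weight for a process assembled from them, but it does give a polynomial tail with an exact index. In a 1:1 trial, the efficiency bound is controlled for all regimes and state spaces at once if trajectory likelihood ratios between the arms are bounded by a constant below three. At three, this guarantee fails.

The lower bounds require large cumulative hazards. They do not contradict the asymptotic normality proved by Deng et al. (2026) at a fixed distribution, and they are not evidence against the LEADER analysis, in which most patients had no event. They are relevant when events are common and the treatment has strong effects in opposite directions.

Our upper bounds on estimation error use either known weights or Markov hazards without covariates. We have not established these rates for a one-step estimator with estimated covariate-dependent weights. We also leave open whether the factor $L^{2\eta}$ in Theorem 4 is necessary, and whether uniform consistency is possible at $\gamma=1$ in Theorem 5.

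---

# Supplementary Material

## A Proofs of theoretical results

Write $P^*$, $\mathrm E^*$ and $\lambda^*$ for the law, expectation and hazards of the hypothetical process. In Sections A.1–A.3, $\lambda^*$ may be any hazard between $\lambda^0$ and $\lambda^1$.

### A.1 A pair of martingales

Let $f_s^0$, $f_s^1$ and $f_s^*$ be the densities of the history up to $s$, given $W$. Each is the product of the hazards at the transition times and a positive survival factor. Define
$$x_s=e(W)\,f_s^1/f_s^*,\qquad y_s=\{1-e(W)\}\,f_s^0/f_s^*.$$

**Lemma S1.** *Under Assumption 1, $P^*$ and $P$ are equivalent. The processes $x$ and $y$ are positive $P^*$-martingales, absolutely continuous between finitely many jumps, with*
$$x_s+y_s=1/\rho_s,\qquad x_s/(x_s+y_s)=\pi_s,\qquad (x_s-x_{s-})(y_s-y_{s-})\le0.$$

*Proof.* Since $P^0$ and $P^1$ are equivalent, after almost every history of positive density a further transition has positive hazard in both arms or in neither. The hazard $\lambda^*$ is then positive or zero accordingly. Induction on the number of transitions gives the equivalence.

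Thus $x$ and $y$ are density processes multiplied by functions of $W$, and the two identities follow from Bayes' rule. At a transition, $x$ and $y$ are multiplied by $\lambda^1/\lambda^*$ and $\lambda^0/\lambda^*$. One of these factors is at least 1 and the other is at most 1. $\square$

Call a segment in the plane *admissible* if its direction $(h_1,h_2)$ satisfies $h_1h_2\le0$. Let $\xi_s=\kappa(x_s,y_s)$ for a constant $\kappa>0$. Suppose that $U$ is continuously differentiable along the path and concave on admissible segments. By the chain rule between jumps and the tangent inequality at jumps,
$$U(\xi_s)\le U(\xi_0)+\int_0^s\nabla U(\xi_{u-})\cdot d\xi_u.\tag{S1}$$
The integrand is left-continuous with right limits, so the right-hand side is a $P^*$-local martingale.

### A.2 The extremal function

Let $d=2\eta(1-\eta)$, and let $\mathcal K=\{(x,y):\min(x,y)>\eta(x+y)>0\}$.

**Lemma S2.** *There is a continuously differentiable function $U$ on $\mathcal K$, concave on admissible segments, such that $(1-x-y)_+\le U(x,y)\le u(x+y)$, where*
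$$u(\kappa)=\begin{cases}(1-\eta)(1-2\eta)\{2d/\kappa\}^{p-1},&\kappa\ge2d,\\ 1-\kappa+\eta(1-2\eta)\{\kappa/(2d)\}^{p+1},&\kappa\le2d.\end{cases}$$

*Proof.*

**Step 1: definition.** We take $U$ symmetric and define it for $x\le y$. Put $v=(1-\eta)x-\eta y$ and $w=(1-\eta)x+\eta y$. Then
$$0<v\le x/p\le y/p,\qquad v=2(1-\eta)(x-\eta)-(w-d)=2\eta(1-\eta-y)+(w-d).\tag{S2}$$
In particular, $x>\eta$ when $w\ge d$, and $y<1-\eta$ when $w\le d$. Define
$$U(x,y)=\begin{cases}v\,\varphi(x),&w\ge d,\\ 1-x-y+v\,\psi(y),&w\le d,\end{cases}$$
where
$$\varphi(x)=\begin{cases}\dfrac1{2\eta}\Big(\dfrac dx\Big)^p,&x\ge d,\\[8pt] \dfrac1{2\eta}+\dfrac1{2d}\log\dfrac{d-\eta}{x-\eta},&\eta<x\le d,\end{cases}$$
$$\psi(y)=\begin{cases}\dfrac1{2(1-\eta)}\Big(\dfrac yd\Big)^p,&0<y\le d,\\[8pt] \dfrac1{2(1-\eta)}+\dfrac1{2d}\log\dfrac{1-\eta-d}{1-\eta-y},&d\le y<1-\eta.\end{cases}$$
Since $d-\eta=\eta/p$ and $1-\eta-d=(1-\eta)/p$, both functions are continuously differentiable at $d$. Also $\varphi'<0<\psi'$.

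**Step 2: differentiability.** The gradients of the two expressions for $U$ are
$$\big((1-\eta)\varphi+v\varphi',\ -\eta\varphi\big)\qquad\text{and}\qquad\big(-1+(1-\eta)\psi,\ -1-\eta\psi+v\psi'\big).$$
On the line $w=d$ we have $x\le d\le y$. By (S2), $x-\eta=v/\{2(1-\eta)\}$ and $1-\eta-y=v/(2\eta)$ there. The two logarithms therefore coincide, and
$$\varphi-\psi=\frac{1-2\eta}{d},\qquad 1-x-y=\frac{(1-2\eta)v}{d},\qquad v\varphi'=-\frac1{2\eta},\qquad v\psi'=\frac1{2(1-\eta)}.$$
Substitution shows that the two values and the two gradients agree on this line.

On the diagonal, $v=x/p$. Hence $v\varphi'=-\varphi$ for $x\ge d$, and $v\psi'=\psi$ for $x\le d$. In both cases $U_x=U_y$, so the symmetric extension is continuously differentiable.

**Step 3: concavity.** In the region $w>d$,
$$U_{yy}=0,\qquad U_{xy}=-\eta\varphi'\ge0,\qquad U_{xx}=2(1-\eta)\varphi'+v\varphi''.$$
Here $\varphi''/|\varphi'|$ equals $(p+1)/x$ for $x>d$ and $1/(x-\eta)$ for $x<d$. By (S2) and $(p+1)/p=2(1-\eta)$, we have $v\varphi''\le2(1-\eta)|\varphi'|$ in both cases. Thus $U_{xx}\le0$.

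In the region $w<d$,
$$U_{xx}=0,\qquad U_{xy}=(1-\eta)\psi'\ge0,\qquad U_{yy}=-2\eta\psi'+v\psi''.$$
Here $\psi''/\psi'$ equals $(p-1)/y$ for $y<d$ and $1/(1-\eta-y)$ for $y>d$. By (S2) and $(p-1)/p=2\eta$, we have $v\psi''\le2\eta\psi'$ in both cases. Thus $U_{yy}\le0$.

The second derivative in any admissible direction is therefore nonpositive outside finitely many lines. Together with Step 2, this gives concavity on admissible segments that do not lie in those lines. The remaining segments follow by continuity.

**Step 4: bounds.** The segment $x+y=\kappa$ is admissible. By symmetry and concavity, $U$ is largest at its midpoint, where direct substitution gives $u(\kappa)$.

At the endpoint with $x<y$, we have $v\to0$ and $w\to d\kappa$. Thus $U$ tends to $1-\kappa$ if $\kappa<1$ and to $0$ if $\kappa>1$. The other endpoint is symmetric. Concavity gives $U\ge(1-\kappa)_+$, and the case $\kappa=1$ follows by continuity. $\square$

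### A.3 Proof of Theorem 1 and Corollary 1

**Step 1: the inequalities.** Suppose first that Assumption 2 holds with a constant strictly larger than $\eta$, so that $\xi$ and its left limits stay in $\mathcal K$. The general case follows by applying the result with $\eta'<\eta$ and letting $\eta'\uparrow\eta$.

Since $U\ge0$, the right-hand side of (S1) is a nonnegative local martingale, hence a supermartingale. As $x_0+y_0=1$, Lemma S2 gives, for every event $E$ and every $\kappa>0$,
$$P^*(E)-\kappa P(E)=\mathrm E^*[1_E\{1-\kappa(x_{t^*}+y_{t^*})\}]\le\mathrm E^*U(\xi_{t^*})\le\mathrm E^*U(\xi_0)\le u(\kappa).\tag{S3}$$

Let $m=2P(E)\in(0,1]$; the case $m=0$ follows from Lemma S1. Taking $\kappa=2d\,m^{-1/p}$ in (S3) gives
$$P^*(E)\le\{d+(1-\eta)(1-2\eta)\}m^{2\eta}=(1-\eta)m^{2\eta}.$$
Applying (S3) to the complement of $E$ with $\kappa=2d\,m^{1/p}$ gives
$$P^*(E)\ge\{d-\eta(1-2\eta)\}m^{2(1-\eta)}=\eta\,m^{2(1-\eta)}.$$

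**Step 2: equality.** Let $T=\log(1/m)$ and $t^*=T+1$. On $[0,T]$, only events 1 and 2 occur, with hazards $(\eta,1-\eta)$ in arm 1 and $(1-\eta,\eta)$ in arm 0. On $(T,T+1]$, only event 3 occurs. Its hazard in arm $a$ is $\theta_a/\{1-\theta_a(s-T)\}$, where $\theta_1=1-\eta$ and $\theta_0=\eta$.

In arm $a$, event 3 has density $m\theta_a$, and the probability of no event is $m(1-\theta_a)$. Hence $\pi_{t^*}\in\{\eta,1-\eta\}$ and $F_3^0(t^*)+F_3^1(t^*)=m$. The regime $(1,0,1)$ gives event 3 the incidence $(1-\eta)m^{2\eta}$. The regime $(0,1,0)$ gives it the incidence $\eta m^{2(1-\eta)}$.

**Step 3: the corollary.** The first bound in (2) follows from (1) if $P(E)\le1/2$, and is trivial otherwise. For the second, let $S_z=\inf\{s:\rho_s>z\}$ and $E=\{S_z\le t^*\}$. Optional stopping gives $P^*(E)=\mathrm E_P(\rho_{S_z}1_E)\ge zP(E)$. Hence $P^*(E)\le\{2P^*(E)/z\}^{2\eta}$, which rearranges to $P^*(E)\le(2/z)^{p-1}$. $\square$

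### A.4 Proof of Theorem 2

**Step 1: upper bound.** We use two facts from Supplementary Material E.2 of Deng et al. (2026). The uncensored history in arm $a$ has density $f^aG^a$. Also, the martingale $Z_s=P^*(T_j\le t\mid\mathcal F_s)$ has predictable variation
$$d\langle Z\rangle_s=\sum_{(k,g)}1\{X(s-)=k\}\,\Delta_{kg}(s)^2\,\lambda_{kg}^{a_{kg}}\,ds.$$

The ratio $\omega_{kg}(s)/\Pr(A=a_{kg}\mid W)$ equals $1/(x_{s-}G^1)$ or $1/(y_{s-}G^0)$, so it is at most $\rho_{s-}/(\eta\epsilon)$. The terms of (3) are orthogonal. Using one factor of the squared weight to change the measure, we obtain
$$V\le\operatorname{var}(Z_0)+\frac1{\eta\epsilon}\,\mathrm E^*\int_0^t\rho_{s-}\,d\langle Z\rangle_s.$$

If $\rho_{s-}>z$, then $S_z<s$. On $\{S_z\le t\}$, the conditional expectation of $\langle Z\rangle_t-\langle Z\rangle_{S_z}$ is $Z_{S_z}(1-Z_{S_z})\le1/4$. Therefore
$$\mathrm E^*\int_0^t\rho_{s-}\,d\langle Z\rangle_s\le\mathrm E^*\langle Z\rangle_t+\frac14\int_1^\infty P^*(S_z\le t)\,dz\le\mathrm E^*\langle Z\rangle_t+\frac14\Big(1+\frac2{p-2}\Big).$$
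The last step uses Corollary 1 and $p>2$. Since $\operatorname{var}(Z_0)+\mathrm E^*\langle Z\rangle_t=\operatorname{var}^*(Z_t)\le1/4$,
$$V\le\frac1{4\eta\epsilon}\cdot\frac{2(p-1)}{p-2}=\frac1{\epsilon(4\eta-1)}.$$

**Step 2: lower bound.** Take the trial of Section 4 with $q(s)=1/2+\theta e^{(1-2\eta)s}$ for $\theta$ near zero. This submodel lies in each of the models in the theorem.

Events 1 and 2 together have pooled density $e^{-s}/2$, and $q$ affects only the choice between them. Put $I=\int_0^Te^{(1-4\eta)s}ds$. The Fisher information at $\theta=0$ is $2I$, and the derivative of (5) is $\eta I$. The efficiency bound is thus at least $(\eta I)^2/(2I)=\eta^2I/2$. $\square$

### A.5 Proof of Theorem 3

**Step 1: upper bound.** The mean of $\check F(z)$ is $\mathrm E_P\{1(T_j\le t)\min(\rho_t,z)\}$. Consequently
$$|\text{bias}|\le P^*(\rho_t>z),\qquad \operatorname{var}\check F(z)\le\frac{\mathrm E_P\min(\rho_t,z)^2}{n\epsilon}\le\frac1{n\epsilon}\int_0^zP^*(\rho_t>z')\,dz'.\tag{S4}$$
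With $z=n^{1/p}$, Corollary 1 bounds the bias by $Cn^{-2\eta}\le Cr_n$. It bounds the variance by a constant times
$$\frac1n\Big(1+\int_1^{n^{1/p}}z^{1-p}\,dz\Big)\le Cr_n^2.\tag{S5}$$

**Step 2: lower bound.** In Section 4, take $T=\log n$ and compare $q=1/2$ with $q=1/2+b$, where $0\le b(s)\le1/4$. For one patient, the chi-squared divergence is $\chi^2=2\int_0^Tb^2e^{-s}ds$. By (5), the targets differ by $D=\eta\int_0^Tb\,e^{-2\eta s}ds$.

If $\chi^2\le1/(4n)$, the total variation distance between the laws of the two samples is at most $(e^{1/4}-1)^{1/2}/2<1/3$. The two mean absolute errors of any estimator then sum to at least $2D/3$. We choose $b$ as follows.

| Case | $b(s)$ | $\chi^2$ | $D$ |
|---|---|---|---|
| $\eta<1/4$ | $\frac14\,1(s>T-1)$ | $(e-1)/(8n)$ | $(e^{2\eta}-1)\,n^{-2\eta}/8$ |
| $\eta=1/4$ | $\frac14(nT)^{-1/2}e^{s/2}$ | $1/(8n)$ | $(T/n)^{1/2}/16$ |
| $\eta>1/4$ | $\frac14n^{-1/2}$ | at most $1/(8n)$ | $(1-n^{-2\eta})\,n^{-1/2}/8$ |

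In each case $\chi^2\le1/(4n)$ and $D\ge cr_n$.

**Step 3: contrasts.** Under the regimes $(0,0,0)$, $(1,1,1)$ and $(0,0,1)$, event-free survival is at most $e^{-s}$. By the Cauchy–Schwarz inequality, each of the corresponding incidences changes by at most $\int_0^Tb\,e^{-s}ds\le n^{-1/2}$. This is $o(r_n)$ when $\eta\le1/4$.

The event-targeted effect $F_1^{(1,1,0)}-F_1^{(0,0,0)}$ therefore changes by $D-o(r_n)$. With players $\{1,2\}$ and $\{3\}$, the Shapley effect of the first player is
$$\tfrac12\big\{F_1^{(1,1,0)}-F_1^{(0,0,0)}+F_1^{(1,1,1)}-F_1^{(0,0,1)}\big\},$$
which changes by $D/2-o(r_n)$. Step 2 applies to both. $\square$

### A.6 Proof of Theorem 4

We may assume that $\delta=L/n\le1$. Write $\lambda_{kg}=\lambda_{kg}^{a_{kg}}$, with cumulative hazard $\Lambda_{kg}$, and let $P_k(s)$ be the hypothetical probability of occupying state $k$.

Let $Y_{kg}(s)$ be the number at risk in state $k$ in arm $a_{kg}$. It is binomial with parameters $n$ and $\bar y_{kg}(s)$, where
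$$\bar y_{kg}(s)\ge\epsilon\Pr\{A=a_{kg},X^A(s-)=k\}$$
and $X^A$ is the uncensored trajectory. Below, $M_{kg}$ is the transition martingale summed over that arm.

**Step 1: rarely observed transitions.** For a set $B$ of triples $(k,g,s)$, define
$$\mu(B)=\sum_{(k,g)}\int1_B\,P_k\,d\Lambda_{kg},\qquad \nu(B)=\sum_{(k,g)}\int1_B\,\bar y_{kg}\,d\Lambda_{kg}.$$
Let $E_i$ be the event that the $i$th transition belongs to $B$. Then $\mu(B)=\sum_{i\le\ell}P^*(E_i)\le\ell$.

Given the trajectory, the patient is in the arm from which the $i$th transition is borrowed with probability at least $\eta$. Hence $\sum_iP(E_i)\le\nu(B)/(\eta\epsilon)$. Corollary 1 and concavity give
$$\mu(B)\le C\ell^{1-2\eta}\,\nu(B)^{2\eta}.$$
If $B=\{P_k>z\bar y_{kg}\}$, then $\nu(B)\le\mu(B)/z$. If $B=\{n\bar y_{kg}\le m\}$, then $\nu(B)\le m\delta$. Thus, for all $z,m>0$,
$$\mu\{P_k>z\bar y_{kg}\}\le C\ell z^{1-p},\qquad \mu\{n\bar y_{kg}\le m\}\le C\ell(m\delta)^{2\eta}.\tag{S6}$$

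**Step 2: an auxiliary estimator.** As with the fictitious estimator of Xie et al. (2019), we substitute the truth where the data are sparse. This is done only for the analysis. Put $z=\delta^{-1/p}$ and $\kappa=z/n$, so that $z^{1-p}=\kappa L=\delta^{2\eta}$. Let
$$\mathcal D=\{P_k\le z\bar y_{kg},\ n\bar y_{kg}\ge4\},\qquad J_{kg}=1_{\mathcal D}\,1(Y_{kg}\ge n\bar y_{kg}/2),$$
and define $d\widetilde\Lambda_{kg}=J_{kg}\,d\widehat\Lambda_{kg}+(1-J_{kg})\,d\Lambda_{kg}$.

Let $\widetilde P_k(s)$ be the occupation probabilities given by the product integral of $\widetilde\Lambda$. Transitions are almost surely not tied, so they form a probability vector.

Fix a state $l$ and a time $u$, and put
$$\Delta_{kg}(s)=P^*\{X(u)=l\mid X(s)=g\}-P^*\{X(u)=l\mid X(s)=k\}.$$
Duhamel's equation (Andersen et al., 1993, Section II.6) gives
$$\widetilde P_l(u)-P_l(u)=\sum_{(k,g)}\int_0^u\widetilde P_k(s-)\,\Delta_{kg}(s)\,\frac{J_{kg}(s)}{Y_{kg}(s)}\,dM_{kg}(s).$$
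The integrands are bounded and predictable. Hence $\mathrm E\widetilde P_l(u)=P_l(u)$, and
$$\operatorname{var}\widetilde P_l(u)\le\sum_{(k,g)}\int_0^u1_{\mathcal D}\,\frac{2\,\mathrm E\widetilde P_k^2}{n\bar y_{kg}}\,\Delta_{kg}^2\,d\Lambda_{kg}.\tag{S7}$$

**Step 3: its variance.** Let $Q$ be the smallest constant such that $\operatorname{var}\widetilde P_k(s)\le QP_k(s)$ for all $k$ and $s$. Since $0\le\widetilde P_k\le1$, we have $Q\le1$. On $\mathcal D$,
$$\frac{2\,\mathrm E\widetilde P_k^2}{n\bar y_{kg}}\le P_k\,\frac{2P_k+2Q}{n\bar y_{kg}}\le P_k\,(2\kappa+Q/2).$$
Moreover, $\sum_{(k,g)}\int_0^uP_k\Delta_{kg}^2\,d\Lambda_{kg}$ is the variance of $1\{X(u)=l\}$ under $P^*$, which is at most $P_l(u)$. So (S7) implies $Q\le2\kappa+Q/2$, and therefore
$$\mathrm E\widetilde P_k^2\le P_k^2+4\kappa P_k\le(P_k+2\kappa)^2.\tag{S8}$$

Insert the first inequality of (S8) into (S7) with $(l,u)=(j,t)$, and use $|\Delta_{kg}|\le1$. By (S6), (S5) and $1\le z\le n^{1/p}$,
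$$\operatorname{var}\widetilde P_j(t)\le\frac2n\int_{\mathcal D}\frac{P_k}{\bar y_{kg}}\,d\mu+8\kappa^2L\le C\ell r_n^2+8\delta^{4\eta}.\tag{S9}$$

**Step 4: comparison with the actual estimator.** Apply Duhamel's equation to $\widehat\Lambda$ and $\widetilde\Lambda$. Estimated transition probabilities lie in $[0,1]$, so
$$|\widehat F_j^{\overline a}(t)-\widetilde P_j(t)|\le\sum_{(k,g)}\int_0^t\widetilde P_k(s-)\,(1-J_{kg})\,d(\widehat\Lambda_{kg}+\Lambda_{kg}).$$
The expectation of the right-hand side is at most $2\sum_{(k,g)}\int\mathrm E\{\widetilde P_k(1-J_{kg})\}\,d\Lambda_{kg}$. The part outside $\mathcal D$ is at most $2\mu(\mathcal D^c)\le C\ell\delta^{2\eta}$, by (S6).

On $\mathcal D$, Chernoff's bound gives $\Pr(Y_{kg}<n\bar y_{kg}/2)\le\exp(-n\bar y_{kg}/8)$. By the Cauchy–Schwarz inequality and (S8), the part inside $\mathcal D$ is at most
$$2\int e^{-n\bar y_{kg}/16}\,d\mu+4\kappa L=\frac18\int_0^\infty e^{-m/16}\,\mu\{n\bar y_{kg}\le m\}\,dm+4\delta^{2\eta}\le C\ell\delta^{2\eta}.$$
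Since $\widetilde P_j(t)$ is unbiased for $F_j^{\overline a}(t)$, combining these bounds with (S9) proves the theorem. $\square$

### A.7 Proof of Theorem 5

**Step 1: lower bounds.** Let $T=\log n$, and extend follow-up in the trial of Section 4 to $T+1$. Replace $\eta$ by
$$\eta(s)=\min\{1/2,(s/2)^{-1/\gamma}\}\ \text{ for }s\le T,\qquad \eta(s)=1/2\ \text{ for }s>T.$$
Event-free survival is still $e^{-s}$ in both arms. An event at time $s$ gives $\min(\pi_{t^*},1-\pi_{t^*})=\eta(s)$. The expectation in (4) is therefore at most
$$\exp(2^\gamma)+\int_0^\infty e^{s/2}e^{-s}\,ds\le M.$$

Compare $q=1/2$ with $q=1/2+1(s>T)/4$. The weights agree, $\chi^2\le1/(8n)$, and the targets differ by
$$D=\frac{1-e^{-1}}{8}\exp\Big\{-2\int_0^T\eta(s)\,ds\Big\}.$$
The integral is bounded in $T$ if $\gamma<1$, and is $O(T^{1-1/\gamma})$ if $\gamma>1$. Step 2 of Section A.5 gives both lower bounds.

**Step 2: a function on the quadrant.** Let $\gamma>1$. For large $z$, define $\eta$ by $2\eta=(2\log z)^{-1/\gamma}$, so that $p\le2$ and $2\eta z\ge z^{1/2}$. Put $\varphi_0(x)=x^{-p}$ for $x\ge1$ and $\varphi_0(x)=1+p(1-x)$ for $x\le1$.

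Let $U_0$ be symmetric, with $U_0=v\varphi_0(x)$ for $0<x\le y$. Here $v=x-\eta(x+y)$ as before, but it may now be negative. Then $|U_0|\le3(x+y)$.

For $x<y$, the calculation in Step 3 of Lemma S2 gives $(U_0)_{yy}=0$ and $(U_0)_{xx}\le0\le(U_0)_{xy}$. On the diagonal, the one-sided value of $(U_0)_x-(U_0)_y$ is $(1+p)(1-x)_+\ge0$, so directional derivatives can only decrease when an admissible segment crosses it. Thus $U_0$ is concave on all admissible segments. It is continuously differentiable on $\{\min(x,y)\ge1\}$.

**Step 3: tail of the weight.** Let $\xi=z(x,y)$, let $S$ be the first time that $z\min(x_s,y_s)\le1$, and put $\overline S=S\wedge t^*$. If $\rho_t>z$, then $S\le t$.

Inequality (S1) holds for $U_0$ up to time $\overline S$. Adding the martingale $3z(x+y)$ makes its right-hand side nonnegative, so $\mathrm E^*U_0(\xi_{\overline S})\le\mathrm E^*U_0(\xi_0)$.

Let $B_s=\{\min(\pi_s,1-\pi_s)<2\eta\}$. The function of $\pi_{t^*}$ in (4) is convex. Jensen's and Markov's inequalities therefore show that $P(B_0)$ and $P(B_{\overline S})$ are at most $Mz^{-2}$. Off $B_0$, we have $U_0(\xi_0)\le(2\eta z)^{1-p}\le z^{-\eta}$. Hence
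$$\mathrm E^*U_0(\xi_0)\le z^{-\eta}+3M/z.$$

On $\{S\le t^*\}$, we have $z(x_S+y_S)\ge1$, because at any jump one coordinate does not decrease. Off $B_{\overline S}$, the factor $v$ at $\xi_{\overline S}$ is at least $\eta z(x_{\overline S}+y_{\overline S})$. Since $\varphi_0\ge1$ on $(0,1]$, it follows that
$$\eta\,1(S\le t^*)\le U_0(\xi_{\overline S})+4z(x_{\overline S}+y_{\overline S})\,1_{B_{\overline S}}.$$
The last term has $P^*$-expectation $4zP(B_{\overline S})\le4M/z$. Therefore
$$P^*(\rho_t>z)\le\frac{z^{-\eta}+7M/z}{\eta}\le C\exp\{-c(\log z)^{1-1/\gamma}\}.$$

Finally, take $z=n^{1/2}$ in (S4), which does not use Assumption 2. The last display bounds the bias, and the variance is at most $n^{-1/2}/\epsilon$. This proves the upper bound for large $n$, and enlarging $C$ covers the remaining $n$. $\square$
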